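# Nonparametric Output Prediction with Unmeasured Disturbances: Exact Memory Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown nonlinear system is driven by an arbitrary bounded deterministic input and by an unmeasured i.i.d. disturbance. Its output is observed in i.i.d. noise. This paper determines when a predictor with no model can match, at every large time, the conditional mean computed from the true model. The systems are bounded, continuous, and asymptotically time-invariant with fading memory, and the effect of disturbances at least $k$ steps old is $O(\nu_k)$. For a class of noise densities that includes the Gaussian, mean square convergence for all such systems is possible if and only if $\liminf_n(\log n)^{-1}\sum_{k\le n}\nu_k^2=0$. For Laplace noise, almost sure convergence is possible if and only if $\liminf_n(\log n)^{-1}\sum_{k\le n}\nu_k=0$. One elementary predictor attains both thresholds without knowing the system, its memory, or any probability law.**

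***Index Terms*—Coupling, fading memory, filter stability, nonlinear filtering, nonparametric, prediction, tree codes.**

## I. Introduction

We study whether optimal nonlinear prediction requires a model. The Kalman predictor and its nonlinear analogs use a model to infer unmeasured disturbances from past outputs. We show that for fading memory systems in regular measurement noise, the same predictions can be obtained asymptotically from the data alone. This holds for every bounded deterministic input, provided the effect of old disturbances decays faster than $k^{-1/2}$. At the rate $k^{-1/2}$ no algorithm can do this, and we locate the boundary exactly.

Our starting point is the theorem of Kulkarni and Posner [9]. Their nearest neighbor predictor has pointwise errors, and not merely time-average errors, that vanish for every bounded input and every continuous fading memory system. The memory may fade at any rate. In [9], however, everything that drives the system is measured, and in the related work [10] the observations are conditionally independent given the regressors. Once a disturbance enters the dynamics, the output is no longer determined by the input. The best prediction then solves a nonlinear filtering problem, and that solution may have a long memory even though the system does not.

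Earlier results on prediction without a model restrict the dynamics, the criterion, or the input. The Kalman predictor of an unknown linear system can be learned with polylogarithmic regret [6], [16]. Vovk [18] competes with all continuous stationary prediction strategies, in time average. For bounded stationary ergodic processes the conditional mean can be estimated in probability [12]. It cannot in general be estimated almost surely [14], although continuity assumptions on the conditional probabilities make this possible [11]. Here the system is nonlinear, the criterion is pointwise, the observations need not be stationary, and no regularity of the optimal predictor is assumed.

The main step is a filter stability theorem. Van Handel [17] and Tong and van Handel [15] proved stability for ergodic signals with nondegenerate observations, and [15] covers degenerate dynamics that admit a sufficiently fast asymptotic coupling. Those theorems concern a fixed model with an invariant law. Coupling methods such as [4] impose conditions on the transition kernel. We need a bound that is uniform over time-varying models with arbitrary disturbance laws.

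To obtain it we adapt the block coupling of Johansson, Öberg, and Pollicott [8], which builds on work of Berbee. For chains with complete connections, variations $o(k^{-1/2})$ imply a unique stationary law [8], and the exponent cannot be lowered [2]. For Gibbs measures the corresponding order is $1/k$ [1]. Those sufficient conditions bound conditional probabilities uniformly over configurations. Such bounds are unavailable for our posterior distributions at the $k^{-1/2}$ scale, and we replace them by moment bounds. Our negative results combine Blackwell's sign symmetry [3] with random tree codes [5] and a potential of Hofbauer's type [7]. Rebeschini and van Handel [13] used the same symmetry to obtain a filtering phase transition with infinite-dimensional observations. Our observations are scalar.

Section II gives the assumptions. Section III defines the predictor and states the mean square threshold (Theorem 1). Section IV states the almost sure threshold (Theorem 2) and the stability result (Theorem 3). The proofs are in Section V, and Section VI treats state-space and Wiener systems.

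## II. Formulation and Preliminaries

The input $u=(u_0,u_1,\ldots)$ is a deterministic sequence with $|u_n|\le r$, where $r$ is unknown. The disturbances $w_0,w_1,\ldots$ are i.i.d. with an arbitrary law on a standard Borel space. The noise variables $e_0,e_1,\ldots$ are i.i.d. and independent of $w$. The model is

$$y_n=H_n(u,w),\qquad z_n=y_n+e_n,$$

where $H_n$ is a measurable real function of $u_0,\ldots,u_n$ and $w_0,\ldots,w_n$.

A predictor forms $\hat y_n$ from $u_0,\ldots,u_n$ and $z_0,\ldots,z_{n-1}$. If the system and the probability laws were known, the best choice would be

$$y_n^*=E[y_n\mid z_0,\ldots,z_{n-1}].$$

The excess error of a predictor is $E(\hat y_n-y_n)^2-E(y_n^*-y_n)^2=E(\hat y_n-y_n^*)^2$.

A *memory profile* is a positive nonincreasing sequence $\nu_1,\nu_2,\ldots$ tending to zero. Let $\mathcal H(\nu)$ be the class of systems with the following properties on inputs bounded by $r$.

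**A1)** There is $B$ such that $|H_n|\le B$ for all $n$. For each $\eta>0$ there is $L_0$ such that
$$|H_n(u,w)-H_m(u',w')|\le\eta$$
whenever $n,m\ge L_0$ and, for $0\le i<L_0$, we have $|u_{n-i}-u'_{m-i}|\le1/L_0$ and $w_{n-i}=w'_{m-i}$.

**A2)** There is $C$ such that
$$|H_n(u,w)-H_n(u,w')|\le C\nu_k$$
whenever $w_{n-i}=w'_{n-i}$ for $0\le i<k$.

Without disturbances, A1) is essentially the continuity, time-invariance, and fading memory assumption of [9]. No rate is imposed on the dependence on the input. The noise condition is as follows.

**A3)** The noise has zero mean, finite variance, and a positive density $\varphi$. There is $\kappa$ such that for all real $a$ and for $p=\pm2$,
$$\int\left(\frac{\varphi(x-a)}{\varphi(x)}\right)^p\varphi(x)\,dx\le e^{\kappa a^2}.$$

Gaussian noise of variance $\sigma^2$ satisfies A3) with $\kappa=3/\sigma^2$. If $\log\varphi$ is $\Lambda$-Lipschitz, Hoeffding's lemma gives the inequality with $\kappa=3\Lambda^2$. This covers Laplace, logistic, and finite-variance Student noise.

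We write $\|P-P'\|=\sup_A|P(A)-P'(A)|$ and use $D(P\|P')$ for relative entropy. Logarithms are natural. Pinsker's inequality states that $\|P-P'\|\le\sqrt{D(P\|P')/2}$. A maximal coupling of $P$ and $P'$ makes the two variables equal with probability $1-\|P-P'\|$.

## III. Predictor and Main Result

The predictor looks for past times at which both the recent inputs and the recent observations resembled the present ones. As in [9], the window length is chosen from the input.

For an integer $L\ge1$, let $Q_L$ be the quantizer whose cells are the $2L^2$ half-open intervals of length $1/L$ that partition $[-L,L)$, together with the two remaining half-lines. For $t\ge L$ define the input and output patterns

$$U_t^L=(Q_Lu_{t-L},\ldots,Q_Lu_t),\qquad Z_t^L=(Q_Lz_{t-L},\ldots,Q_Lz_{t-1}).$$

Each input pattern $U$ has a list of times. The first, $t_1$, is the earliest $t\ge L$ with $U_t^L=U$. Then $t_{i+1}$ is the earliest such $t$ greater than $t_i+L$. Put $k_L=2^{L^4}$. Call $L$ *available* at time $n$ if the list for $U_n^L$ has at least $k_L$ entries smaller than $n-L$.

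Let $L=L_n$ be the largest available value. Using the list for $U_n^L$, set

$$\hat y_n=\frac{\sum_{i=1}^{k_L}z_{t_i}\mathbf 1\{Z_{t_i}^L=Z_n^L\}}{\sum_{i=1}^{k_L}\mathbf 1\{Z_{t_i}^L=Z_n^L\}},\quad\text{truncated to }[-L,L]. \tag{1}$$

If no value is available or the denominator vanishes, set $\hat y_n=0$.

*Lemma 1:* For every input, $L_n\to\infty$.

*Proof:* Fix $L$. There are finitely many input patterns. After some time, only those that occur infinitely often appear. Each of these has an infinite list, so $L$ is available at all large times. ■

The following is our main result.

*Theorem 1:* Let $\nu$ be a memory profile, and consider the condition

$$\liminf_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\nu_k^2=0. \tag{2}$$

1) If (2) holds, then the predictor (1) satisfies
$$\lim_{n\to\infty}E(\hat y_n-y_n^*)^2=0$$
for every bounded deterministic input, every $H\in\mathcal H(\nu)$, every disturbance law, and every noise law satisfying A3).

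2) Suppose (2) fails. Let the disturbances be fair random signs, and fix any noise law with a density. There is an input with values in $[0,1]$ such that, for every predictor, some $H\in\mathcal H(\nu)$ gives
$$\limsup_{n\to\infty}E(\hat y_n-y_n^*)^2\ge\tfrac12.$$

*Notes:*

- Condition (2) holds if $\nu_k=o(k^{-1/2})$, even when $\sum\nu_k^2=\infty$. It fails for $\nu_k=k^{-1/2}$. The class allows any constant $C$ in A2), and part 2) uses a large one.
- In part 2) the predictor may be randomized and may know the entire input and both probability laws. Only one continuous scalar function in the system is withheld from it.
- The errors exhibited in part 2) occur at times of density zero. A time-average criterion would not register them.
- Some condition such as A3) is needed in part 1). If the noise has a density with bounded support, the conclusion of part 2) holds for systems that depend only on $u_n,w_n,w_{n-1}$. See Section V-D.

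## IV. Almost Sure Convergence and Filter Stability

Almost sure convergence requires good predictions even on rare stretches of noise, since these occur infinitely often. This changes the threshold.

*Theorem 2:* Let the noise have the Laplace density $\varphi(x)=(\Lambda/2)e^{-\Lambda|x|}$. For a memory profile $\nu$, consider the condition

$$\liminf_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\nu_k=0. \tag{3}$$

1) If (3) holds, then the predictor (1) satisfies $\hat y_n-y_n^*\to0$ almost surely for every bounded deterministic input, every $H\in\mathcal H(\nu)$, and every disturbance law.

2) Suppose (3) fails, and let the disturbances be fair random signs. There is an input with values in $[0,1]$ such that, for every predictor, some $H\in\mathcal H(\nu)$ gives $\limsup_n|\hat y_n-y_n^*|\ge1/2$ almost surely.

*Notes:*

- In Laplace noise the profiles $\nu_k=k^{-\alpha}$ fall into three regimes. Both modes of convergence are attainable for $\alpha>1$. Only mean square convergence is attainable for $1/2<\alpha\le1$. Neither is attainable for $0<\alpha\le1/2$.
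- For Gaussian noise, the conclusion of part 2) holds even for systems that depend only on $u_n,w_n,w_{n-1}$. See Section V-E.

Both positive results rest on a statement about a finite horizon $N=2^J$, with $J\ge2$. Let $X$ be an initial condition with law $\pi$, and let $w_1,\ldots,w_{N+1}$ be independent of each other and of $X$. All spaces are standard Borel. Let

$$Y_t=F_t(X,w_1,\ldots,w_t),\qquad |F_t|\le B.$$

Assume that for some $v_1\ge\cdots\ge v_N$ and all $1\le k\le\min(t,N)$,

$$|F_t(x,w)-F_t(x',w')|\le v_k\quad\text{if }w_s=w_s'\text{ for }t-k<s\le t. \tag{4}$$

Given $X$ and $w$, the observations $Z_t$ are independent with positive densities $q_{Y_t}$ relative to a fixed $\sigma$-finite measure, where $q_y(z)$ is jointly measurable. Bayes' formula defines

$$f_\pi(z)=E_\pi[Y_{N+1}\mid(Z_1,\ldots,Z_N)=z].$$

We write $f_x$ when $\pi$ is the point mass at $x$.

*Theorem 3:* Let $\delta>0$.

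1) Suppose $\int(q_{y'}/q_y)^{p}q_y\le e^{\kappa(y-y')^2}$ for $p=\pm2$ and all $y,y'$. There is $\epsilon=\epsilon(\delta,B,\kappa)>0$ such that $\sum_{k\le N}v_k^2\le\epsilon J$ implies
$$\sup_{\pi,\pi'}E_\pi|f_\pi(Z)-f_{\pi'}(Z)|\le\delta.$$

2) Suppose $|\log(q_{y'}/q_y)|\le\Lambda|y-y'|$ for all $y,y'$. There is $\epsilon=\epsilon(\delta,B,\Lambda)>0$ such that $\sum_{k\le N}v_k\le\epsilon J$ implies
$$\sup_{\pi,\pi'}\sup_z|f_\pi(z)-f_{\pi'}(z)|\le\delta.$$

*Notes:*

- The two priors may be mutually singular. The functions $F_t$ and the disturbance laws may vary arbitrarily with time.
- The initial condition can include the choice of one model among several nearby ones. This is how the theorem will absorb the unknown modulus of continuity in A1).

## V. Proofs of Theorems

### A. A Coupling Lemma

Let $n=2^l$ with $l\ge1$, and let $Z,W_0,\ldots,W_n$ be random elements of standard Borel spaces. Let $\mu_t$ be the conditional law of $(W_{t+1},\ldots,W_n)$ given $(Z,W_0,\ldots,W_t)$. Put $W^+=(W_{n/2+1},\ldots,W_n)$. Call $(t,m)$ *admissible* if $m=n2^{-j}$ for some $1\le j\le l$, $m$ divides $t$, and $m-1\le t<n$.

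*Lemma 2:* Suppose that for each admissible pair there is a law $\rho_{t,m}$, depending measurably on $Z$ and the $m-1$ variables $W_{t-m+2},\ldots,W_t$ only, such that $K_{t,m}=D(\rho_{t,m}\|\mu_t)$ satisfies

$$E\exp(K_{t,m}/2)\le e^{\epsilon j}. \tag{5}$$

Then

$$E\,\|\mathrm{Law}(W^+\mid Z,W_0)-\mathrm{Law}(W^+\mid Z)\|\le\gamma(\epsilon),$$

where $\gamma$ is a universal function with $\gamma(\epsilon)\to0$ as $\epsilon\to0$.

*Proof:* We may assume $\epsilon\le1/200$. We construct two copies $W,W'$ that share $Z$. Primes denote quantities computed from the second copy.

Draw $W_0,W_0'$ independently from the conditional law given $Z$. Suppose both copies have been drawn through time $t$. Let $a$ be the total length of the blocks that have matched since the last mismatched block, with $a=0$ initially. Let $m$ be the largest power of two that divides $t$ and is at most $a+1$. Draw the next $m$ coordinates from a maximal coupling of their conditional laws in the two copies. We call this a step of length $m$.

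Each copy, together with $Z$, has the original law. At each step $(t,m)$ is admissible and $\rho_{t,m}=\rho'_{t,m}$. As long as the blocks match, their lengths follow a deterministic nondecreasing schedule. No length occurs more than twice in this schedule, since one of $t+m$ and $t+2m$ is divisible by $2m$. Hence at most $2j$ matching steps lead from a step of length $m=n2^{-j}$ to time $n$.

We first bound from below the conditional probability that all these steps match. Write $\rho=\rho_{t,m}$ and $K=K_{t,m}$. Let $\rho^i,\mu^i,\mu'^i$ be the laws of the $i$th scheduled block, given the preceding ones, under $\rho,\mu_t,\mu_t'$. Put $r_i=d\rho^i/d\mu^i$ and $r_i'=d\rho^i/d\mu'^i$. Then

$$\mu^i\wedge\mu'^i\ge\exp(-\log^+r_i-\log^+r_i')\,\rho^i.$$

By Jensen's inequality, the probability in question is at least

$$\exp\Big(-E_\rho\sum_i(\log^+r_i+\log^+r_i')\Big). \tag{6}$$

Let $D_i=D(\rho^i\|\mu^i)$. Since $r\log(1/r)\le1-r$, Pinsker's inequality gives

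$$\int\log^+r_i\,d\rho^i\le D_i+\|\rho^i-\mu^i\|\le D_i+\sqrt{D_i/2}.$$

The chain rule gives $\sum_iE_\rho D_i=K$. There are at most $2j$ terms, so

$$E_\rho\sum_i\log^+r_i\le K+\sqrt{jK}.$$

Call the step *good* if $K,K'\le j/49$. This is decided before the step is taken. For a good step, (6) is at least $e^{-16j/49}\ge2^{-j/2}$.

Next we count the steps of length $m$. On any realization, at most two of them match and are followed only by matches. The expected number of good steps of length $m$ is therefore at most $2\cdot2^{j/2}$.

A step of length $m$ has at most $2^j$ possible starting times. Apply (5) and Markov's inequality to each copy at each of these times. The expected number of steps of length $m$ that are not good is then at most

$$2\cdot2^je^{\epsilon j-j/98}\le2\cdot2^je^{-j/200}.$$

Thus steps of length $n2^{-j}$ cover an expected fraction at most $4e^{-j/200}$ of the $n$ coordinates.

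Fix an integer $j_0\ge1$ and put $M=\max(1,n2^{-j_0})$. Let $\tau$ be the starting time of the first step of length at least $M$, or $\infty$ if there is none. If $\tau>n/2$, shorter steps cover more than half of the coordinates. Hence

$$P(\tau>n/2)\le8\sum_{j>j_0}e^{-j/200}\le1600e^{-j_0/200}.$$

Now alter the construction at time $\tau$ by drawing all remaining coordinates from one maximal coupling. Since $\rho_{\tau,M}=\rho'_{\tau,M}$, the probability that $\tau$ is finite and this coupling fails is at most

$$\sum_tE\big(\|\mu_t-\rho_{t,M}\|+\|\mu'_t-\rho'_{t,M}\|\big)\le2^{j_0+1}\sqrt{\epsilon j_0}.$$

The sum is over the at most $2^{j_0}$ admissible times, and we used Pinsker's inequality and (5).

Given $(Z,W_0)$, the variable $W^+$ has law $\mathrm{Law}(W^+\mid Z,W_0)$ and $W'^+$ has law $\mathrm{Law}(W^+\mid Z)$. The conclusion follows with

$$\gamma(\epsilon)=\inf_{j_0\ge1}\big(1600e^{-j_0/200}+2^{j_0+1}\sqrt{\epsilon j_0}\big).\qquad■$$

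### B. Proof of Theorem 3

*Choice of scales.* Let $\alpha=2$ in part 1) and $\alpha=1$ in part 2). Take $\epsilon\le1/64$ and put $\epsilon'=2\sqrt\epsilon$. For $1\le i\le J$ let

$$s_i=\sum_{k=2^{i-1}}^{2^i}v_k^\alpha,\qquad\text{so that}\quad\sum_is_i\le2\epsilon J.$$

Call $i$ exceptional if $s$ has average greater than $\sqrt\epsilon$ on some interval of indices ending at $i$. Choosing such intervals greedily from the right covers all exceptional indices by disjoint intervals. There are therefore at most $2\sqrt\epsilon J\le J/4$ exceptional indices.

Consequently, $l+1$ is not exceptional for at least $J/4$ values $l\in\{1,\ldots,J-1\}$. For each of them, $n=2^l$ satisfies

$$\sum_{k=n2^{-j}}^{2n}v_k^\alpha\le(j+1)\sqrt\epsilon\le\epsilon'j,\qquad1\le j\le l. \tag{7}$$

*Part 1).* The hypothesis implies $D(q_y\|q_{y'})\le\kappa(y-y')^2$. Use the same disturbances under the two priors. By (4) and convexity, the relative entropy between the two laws of $(Z_1,\ldots,Z_N)$ is at most $\kappa\sum_tv_t^2\le\kappa\epsilon J$.

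The intervals $(N-2^{l+1},N-2^l]$ are disjoint. By the chain rule, we can choose $n$ satisfying (7) so that, with $a=N-2n$ and $b=N-n$,

$$E_\pi D\big(P_\pi(Z_{(a,b]}\in\cdot\mid Z_{\le a})\,\big\|\,P_{\pi'}(Z_{(a,b]}\in\cdot\mid Z_{\le a})\big)\le4\kappa\epsilon.$$

Fix $Z_{\le a}$, and let $P,P'$ be the two conditional laws of the model. Let $d$ be the total variation distance between their laws of $Z_{(a,b]}$. Then $E_\pi d\le\sqrt{2\kappa\epsilon}$. The measures $P,P'$ differ only in the law of the new initial condition $(X,w_1,\ldots,w_a)$.

We apply Lemma 2 under $(P+P')/2$. Take $Z=Z_{(a,b]}$ and $W_t=w_{a+t}$ for $1\le t\le n$. Let $W_0$ consist of the new initial condition and the fair bit that selects $P$ or $P'$.

Fix an admissible $(t,m)$. For $t<s\le n$, let $Y^0_{a+s}$ be the output obtained when $W_0,\ldots,W_{t-m+1}$ are replaced by fixed values. By (4),

$$|Y^0_{a+s}-Y_{a+s}|\le v_{s-t+m-1}.$$

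Let $\rho_{t,m}$ be the prior law of $(W_{t+1},\ldots,W_n)$, weighted by $\prod_{s=t+1}^nq_{Y^0_{a+s}}(Z_{a+s})$ and normalized. It has the dependence required by the lemma. With $\mathcal G=\sigma(Z,W_0,\ldots,W_t)$,

$$\frac{d\rho_{t,m}}{d\mu_t}=\frac{\ell}{E[\ell\mid\mathcal G]},\qquad\ell=\prod_{s=t+1}^n\frac{q_{Y^0_{a+s}}(Z_{a+s})}{q_{Y_{a+s}}(Z_{a+s})}. \tag{8}$$

Two applications of Jensen's inequality give

$$e^{K_{t,m}}\le\frac{E[\ell^2\mid\mathcal G]}{E[\ell\mid\mathcal G]^2}\le E[\ell^2\mid\mathcal G]\,E[\ell^{-2}\mid\mathcal G].$$

By Cauchy–Schwarz, conditional independence of the observations, and (7),

$$Ee^{K_{t,m}/2}\le(E\ell^2\,E\ell^{-2})^{1/2}\le\exp\Big(\kappa\sum_{k=m}^nv_k^2\Big)\le e^{\kappa\epsilon'j}.$$

Lemma 2 therefore applies with $\gamma=\gamma(\kappa\epsilon')$. By convexity, its conclusion remains true when $W_0$ is replaced by the bit alone. The triangle inequality then shows that the laws of $(Z_{(a,b]},w_{(b-n/2,b]})$ under $P$ and $P'$ are within $d+2\gamma$.

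Couple these two laws maximally, complete each model through time $b$ by its conditional law, and use common disturbances afterward. On the event of agreement, the outputs at time $s\in(b,N+1]$ differ by at most $v_{s-b+n/2}$. By (7) with $j=1$, the squares of these bounds sum to at most $\epsilon'$. We can thus couple $Z_{(b,N]}$ with additional failure probability at most $\sqrt{\kappa\epsilon'/2}$.

Write $(V,Y)$ and $(V',Y')$ for the two copies of $(Z_{(a,N]},Y_{N+1})$. We have $V=V'$ and $|Y-Y'|\le\sqrt{\epsilon'}$, except with probability at most $d+2\gamma+\sqrt{\kappa\epsilon'/2}$. Let $f(V)=E[Y\mid V]$, $f'(V')=E[Y'\mid V']$, and $g=\operatorname{sign}(f-f')$. Then

$$E|f(V)-f'(V)|=E\big[g(V)(Y-f'(V))-g(V')(Y'-f'(V'))\big].$$

Averaging over $Z_{\le a}$ yields

$$E_\pi|f_\pi-f_{\pi'}|\le\sqrt{\epsilon'}+4B\big(\sqrt{2\kappa\epsilon}+2\gamma(\kappa\epsilon')+\sqrt{\kappa\epsilon'/2}\big).$$

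This tends to zero with $\epsilon$.

*Part 2).* Fix $z$ and any $n$ satisfying (7). For every prior, $f_\pi(z)$ is an average of predictions made with $(X,w_1,\ldots,w_{N-n})$ known. It suffices to compare two values $x,x'$ of this variable.

Apply Lemma 2 with $Z$ constant and $W_0$ uniform on $\{x,x'\}$. Given $W_0$, let $(W_1,\ldots,W_n)$ have the posterior law of $w_{(N-n,N]}$. Define $\rho_{t,m}$ as above, now with $a=N-n$. In (8) we have $|\log\ell|\le\Lambda\epsilon'j$, so $K_{t,m}\le2\Lambda\epsilon'j$.

The two posterior laws of $w_{(N-n/2,N]}$ are therefore within $2\gamma(\Lambda\epsilon')$. By (4) and (7), the two predictions differ by at most $\epsilon'+4B\gamma(\Lambda\epsilon')$, which tends to zero with $\epsilon$. ■

### C. Proof of Theorem 1, Part 1)

*Estimation error.* Let $\mathcal F_t=\sigma(w_s,e_s:s\le t)$. Fix $L$ and an input pattern whose list has at least $k_L$ entries. For an output pattern $s$, define

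$$A_0(s)=\sum_{i=1}^{k_L}P(Z_{t_i}^L=s\mid\mathcal F_{t_i-L-1}),\qquad A_1(s)=\sum_{i=1}^{k_L}E\big[y_{t_i}\mathbf 1\{Z_{t_i}^L=s\}\mid\mathcal F_{t_i-L-1}\big].$$

The windows $[t_i-L,t_i]$ are deterministic and disjoint. The denominator and numerator of (1), with $s$ in place of $Z_n^L$, therefore differ from $A_0(s)$ and $A_1(s)$ by sums of $k_L$ martingale differences. Each difference has variance at most $c_0=1+B^2+Ee_0^2$.

Let $\Omega_L$ be the event that all these sums, over all pairs of patterns, have magnitude at most $k_L^{3/4}$. By Chebyshev's inequality, for large $L$,

$$P(\Omega_L^c)\le2c_0(2L^2+2)^{2L+1}k_L^{-1/2}\le2^{-L}.$$

We also need a lower bound on $A_0$. Choose an integer $b$ with $P(-b\le e_0<b)\ge1/2$. For each cell $I$ there is then a shift $y'$ with $|y'|\le L+b+1$ and $P(y'+e_0\in I)\ge1/(4bL)$. By Cauchy–Schwarz and A3),

$$P(y'+e_0\in I)^2\le e^{\kappa(y-y')^2}P(y+e_0\in I).$$

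Thus $P(y+e_0\in I)\ge e^{-cL^2}$ for $|y|\le B$, with $c$ independent of $L$ and $I$. It follows that $A_0(s)\ge k_Le^{-cL^3}$.

Let $\bar y_n=A_1(Z_n^L)/A_0(Z_n^L)$, computed for $L=L_n$ and the pattern $U_n^L$. Then $|\bar y_n|\le B$. For large $L$, on $\Omega_L$,

$$|\hat y_n-\bar y_n|\le\frac{(1+B)k_L^{3/4}}{k_Le^{-cL^3}-k_L^{3/4}}\le\frac1L.$$

Off $\Omega_L$ the difference is at most $L+B$. Since $L_n$ is deterministic, Lemma 1 and the Borel–Cantelli lemma give

$$\hat y_n-\bar y_n\to0\quad\text{in mean square and almost surely.} \tag{9}$$

*Reduction to a finite horizon.* Fix $\delta>0$ and take $\epsilon$ from Theorem 3, part 1). By (2), there is $N=2^J\ge4$ with $C^2\sum_{k\le N}\nu_k^2<\epsilon J$. Choose $\eta>0$ so small that $v_k=C\nu_k+\eta$ satisfies $\sum_{k\le N}v_k^2\le\epsilon J$. Take $L_0>N$ as in A1) for this $\eta$. Let $n$ be so large that $L=L_n>\max(N+L_0,r,B)$.

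We form one model of the type in Theorem 3. An initial condition consists of a time $t\in\{t_1,\ldots,t_{k_L},n\}$ and a disturbance history through time $t-N-1$. For $1\le i\le N+1$, let $F_i$ be the output of $H$ at time $t-N-1+i$ when this history is continued by fresh disturbances.

To check (4), take two continued histories that agree in their last $k$ disturbances. Overwrite the last $L_0$ disturbances of the second with those of the first. By A2), its output changes by at most $C\nu_k$. The two input patterns coincide, so by A1) the new output is within $\eta$ of the first output. Thus (4) holds.

Let $x$ be the actual initial condition with $t=n$, and let $z=(z_{n-N},\ldots,z_{n-1})$. Then

$$y_n^*=f_\pi(z),$$

where $\pi$ is the conditional law of $x$ given $z_0,\ldots,z_{n-N-1}$.

Let $f^Q$ denote prediction in the same model from quantized observations. The ratio $A_1(s)/A_0(s)$ is the conditional mean of the final output, given the pattern $s$, in the following experiment. Pick $i\le k_L$ uniformly, and continue the realized history through $t_i-L-1$ with fresh disturbances and noise. Conditioning this experiment on the first $L-N$ symbols of $Z_n^L$ gives a law $\pi'$ on initial conditions. Hence

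$$\bar y_n=f^Q_{\pi'}(Q_Lz).$$

The objects $x,\pi,\pi'$ are $\mathcal F_{n-N-1}$-measurable. Given this $\sigma$-field, $z$ has the law generated from $x$. By Jensen's inequality, the quantized observations satisfy the hypothesis of Theorem 3 with the same $\kappa$. Applying that theorem twice gives

$$E_x|f_\pi(z)-f_x(z)|\le\delta,\qquad E_x|f_x^Q(Q_Lz)-f^Q_{\pi'}(Q_Lz)|\le\delta. \tag{10}$$

*Quantization error.* Let $\varphi_y^L$ equal the average of $\varphi(\cdot-y)$ on each bounded cell, and zero elsewhere. These averaging operators are contractions on $L^1$ that converge strongly to the identity. The translates with $|y|\le B$ form a compact set in $L^1$. Therefore

$$\delta_L=\sup_{|y|\le B}\|\varphi(\cdot-y)-\varphi_y^L\|_1\to0.$$

Put

$$p_0(z)=E_x\prod_{i\le N}\varphi(z_i-Y_i),\qquad p_1(z)=E_x\Big[Y_{N+1}\prod_{i\le N}\varphi(z_i-Y_i)\Big],$$

and define $p_0^L,p_1^L$ in the same way from $\varphi^L_{Y_i}$. Then $\|p_0-p_0^L\|_1\le N\delta_L$ and $\|p_1-p_1^L\|_1\le BN\delta_L$. Also $p_1=f_xp_0$ and $p_1^L=(f_x^Q\circ Q_L)p_0^L$. Consequently

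$$E_x|f_x(z)-f_x^Q(Q_Lz)|=\|p_1-(f_x^Q\circ Q_L)p_0\|_1\le2BN\delta_L.$$

Together with (10), this gives $\limsup_nE|y_n^*-\bar y_n|\le2\delta$. Both variables are bounded by $B$, and $\delta$ is arbitrary. The result follows from (9). ■

### D. Proof of Theorem 1, Part 2)

The idea is to build a system whose outputs reveal a long block of disturbances up to one common sign. A very small term then reveals that sign, but only to an observer who knows the sign of the term. The following lemma assembles such blocks into one system.

*Lemma 3:* Let $n_j\ge1$ be integers and let $a_j\to0$. For $1\le t\le n_j$, let $G_{j,t}$ be a function of signs $w_1,\ldots,w_t$ with $G_{j,t}(-w)=G_{j,t}(w)$. Suppose these functions are uniformly bounded and, for some $C'$, change by at most $C'\nu_k$ when their last $k$ arguments are held fixed.

Then there are an input in $[0,1]$ and systems $H^\theta\in\mathcal H(\nu)$, indexed by $\theta\in\{-1,1\}^\infty$, with the following behavior. Time is divided into consecutive blocks of lengths $n_j+1$, and in the local time of block $j$,

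$$y_t=G_{j,t}(w)+\theta_ja_jw_t\quad(1\le t\le n_j),\qquad y_{n_j+1}=w_{n_j}. \tag{11}$$

*Proof:* Regard the $G_{j,t}$ and the one-step delay as functions of the backward sequence $(w_t,w_{t-1},\ldots)$. For some $C''$, they lie in the set $\mathcal K$ of functions that are bounded by $C''$ and change by at most $C''\nu_k$ when the first $k$ coordinates are fixed. This set is convex, and it is compact in the supremum norm by the Arzelà–Ascoli theorem.

Every nonempty compact metric space is a continuous image of the Cantor set. Interpolating linearly across the gaps gives a continuous surjection $(\Gamma,\lambda):[0,1]\to\mathcal K\times[0,1]$. Extend it by its endpoint values outside $[0,1]$. Choose a continuous function $g_\theta$ with $g_\theta(0)=0$ and $g_\theta(1/j)=\theta_ja_j$. Define

$$H_n^\theta(u,w)=\Gamma(u_n)(w_n,\ldots,w_0,1,1,\ldots)+g_\theta(\lambda(u_n))\,w_n.$$

This system satisfies A1) and A2). By surjectivity, one input, chosen independently of $\theta$, produces (11). ■

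If the $G_{j,t}$ depend only on their last two arguments, we can restrict $\mathcal K$ to such functions. Then $H_n^\theta$ depends only on $u_n,w_n,w_{n-1}$.

Let $T_j$ be the last time of block $j$. For fixed $\theta$ the blocks are independent. Reversing $\theta_j$ and all disturbances in block $j$ preserves its first $n_j$ outputs and reverses the last. Hence the law of the observations before $T_j$ does not depend on $\theta_j,\theta_{j+1},\ldots$, and

$$y^*_{T_j}=\theta_jM_j. \tag{12}$$

Here $M_j$ is a function of the first $n_j$ observations of the block, and this function does not depend on $\theta$. We now choose the $G_{j,t}$ so that $EM_j^2\ge1/2$.

*The code.* Normalize $\nu_1=1$, and put $h_i=\max\{k:\nu_k\ge2^{-i}\}$ for $i\ge0$. Within a block let $d_t=w_tw_{t-1}$ for $t\ge2$. Set $G_{j,1}=0$ and

$$G_{j,t}=C\sum_{i\ge0}2^{-i}\,\xi\big(j,t,i,(d_s)_{\max(2,\,t-h_i+1)\le s\le t}\big),\qquad t\ge2.$$

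For now, the values of $\xi$ at distinct arguments are independent and uniform on $[-1,1]$. These functions are even and bounded by $2C$. If the last $k$ disturbances are fixed, only terms with $h_i\ge k$ can change, and these have $2^{-i}\le\nu_k$. The change is at most $4C\nu_k$. Thus Lemma 3 applies to every realization of $\xi$.

Let $R(a)=\int\sqrt{\varphi(x)\varphi(x-a)}\,dx$. This function is continuous, is less than one for $a\ne0$, and tends to zero as $|a|\to\infty$. Moreover, for some $c>0$,

$$R(a)\le1-c\min(a^2,1). \tag{13}$$

To see this for $|a|\le1$, let $\Delta$ be the total variation distance between the two translates. Then $1-R(a)\ge\Delta^2/2$ and $2\Delta\ge|\hat\varphi(s)||e^{\mathrm isa}-1|$, where $\hat\varphi$ is the characteristic function. Choose $s\in(0,1]$ with $\hat\varphi(s)\ne0$. For $|a|\ge1$, (13) follows from the preceding properties of $R$.

Let $i(k)$ be the least $i$ with $2^{-i}\le\nu_k$. Then $h_{i(k)}\ge k$ and $2^{-i(k)}>\nu_k/2$. For $\xi$ uniform on $[-1,1]$, define

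$$\beta_k=\sup_vE\,R(v+C2^{-i(k)}\xi),\qquad\Psi=\sum_{g\ge1}\beta_1\cdots\beta_g.$$

For each $k$, $\beta_k\to0$ as $C\to\infty$. The argument of $R$ has magnitude at least $C\nu_k/4$ with probability at least $1/2$. Hence (13) gives

$$\beta_1\cdots\beta_g\le\exp\Big(-\frac c2\sum_{k\le g}\min(C^2\nu_k^2/16,\,1)\Big).$$

Since (2) fails and $\nu_k\to0$, the right side is summable in $g$ for large $C$. It is also nonincreasing in $C$. By dominated convergence, we can fix $C$ with $\Psi\le1/33$. Take $a_j=1/j$, and choose $n_j$ so that $R(2a_j)^{n_j}\le1/16$.

*Decoding.* Let $\theta_j=1$, and estimate $w=(w_1,\ldots,w_{n_j})$ by maximum likelihood from the first $n_j$ observations of the block. The probability that a competitor $w'$ has likelihood at least that of $w$ is bounded by

$$\prod_{t\le n_j}R\big(y_t(w)-y_t(w')\big). \tag{14}$$

This is Markov's inequality for the square root of the likelihood ratio. For $w'=-w$, (14) is at most $1/16$.

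For any other competitor, the sequences $d,d'$ differ at times $s_1<\cdots<s_p$, with $p\ge1$. Put $s_{p+1}=n_j+1$ and $g_q=s_{q+1}-s_q$. Consider a time $t=s_q+k-1$ with $1\le k\le g_q$. The term with index $i(k)$ uses different values of $\xi$ for $w$ and $w'$. Conditioning on all values except the one used by $w$ shows that the factor at time $t$ has mean at most $\beta_k$.

Different times use independent values of $\xi$. The mean of (14) is therefore at most $\prod_q(\beta_1\cdots\beta_{g_q})$. The gaps $g_1,\ldots,g_p$ determine $d'$, and each $d'$ corresponds to two competitors. The average error probability is thus at most

$$\frac1{16}+2\sum_{p\ge1}\Psi^p\le\frac18.$$

Fix, for each block, a realization of $\xi$ with error probability at most $1/8$. The conditional mean is at least as accurate as the decoder, so

$$1-EM_j^2=E(w_{n_j}-M_j)^2\le\tfrac12.$$

*Choice of the system.* Take any predictor, and suppose $\theta_1,\ldots,\theta_{j-1}$ have been chosen. By (12), the average of its excess error at $T_j$ over the two values of $\theta_j$ is

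$$E\hat y_{T_j}^2+EM_j^2\ge\tfrac12.$$

Choose a value with excess error at least $1/2$, and continue inductively. ■

If the noise density has bounded support, take instead $G_{j,t}=Cd_t$ for $t\ge2$, with $C$ large. Then (14) vanishes whenever $d'\ne d$. This proves the last note after Theorem 1.

### E. Proof of Theorem 2

*Part 1).* Laplace noise satisfies A3), so (9) holds. Fix $\delta>0$ and repeat the reduction in Section V-C, using (3) to choose $N$ and $\eta$ with $\sum_{k\le N}v_k\le\epsilon J$. Theorem 3, part 2), gives $|f_\pi(z)-f_{\pi'}(z)|\le\delta$ for every $z$.

Let $I$ be the cell containing $z_i$, and consider the ratio $P(y+e_0\in I)/\varphi(z_i-y)$ as $y$ ranges over $[-B,B]$. It varies by a factor of at most $e^{2\Lambda/L}$ if $I$ is bounded. It is constant if $I$ is a half-line, because $L>B$. The posterior laws from quantized and unquantized data therefore have a density ratio between $e^{-2N\Lambda/L}$ and $e^{2N\Lambda/L}$. Hence, for all large $n$,

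$$|y_n^*-\bar y_n|\le\delta+B(e^{2N\Lambda/L_n}-1).$$

Lemma 1 and (9) complete the proof of this part.

*Part 2).* Apply Lemma 3 with $n_j=\lceil\log\log(j+2)\rceil$ and $a_j=n_j^{-1/2}$. Let

$$G_{j,t}=-C\nu_{t-s+1},$$

where $s$ is the last index in $[2,t]$ with $w_s\ne w_{s-1}$. Set $G_{j,t}=0$ if there is no such index. These functions are even, and they change by at most $C\nu_k$ when the last $k$ signs are fixed. Since (3) fails, we can choose $C$ so that

$$\Psi'=\sum_{g\ge1}\exp\big(-\Lambda C(\nu_1+\cdots+\nu_g)\big)\le\frac1{17}.$$

The outputs in (11) are bounded by $B_0=C\nu_1+1$. Let $\mathcal A_j$ be the event that the first $n_j$ observations of block $j$ all exceed $B_0$. Then $P(\mathcal A_j)\ge P(e_0>2B_0)^{n_j}$, so $\sum_jP(\mathcal A_j)=\infty$.

On $\mathcal A_j$, the posterior weight of $w$ is proportional to $\exp(\Lambda\sum_{t\le n_j}y_t(w))$. Normalize the weight of the constant sequence $w\equiv\theta_j$ to one. The other constant sequence has weight $e^{-2\Lambda a_jn_j}$, which is at most $1/8$ for large $j$. Summing over the gaps between sign changes, as in Section V-D, bounds the total weight of the nonconstant sequences by $2\Psi'/(1-\Psi')\le1/8$. Thus $w\equiv\theta_j$ has posterior probability at least $4/5$, and $M_j\ge1/2$ on $\mathcal A_j$ for large $j$.

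Now take any predictor and draw the $\theta_j$ as independent fair signs. The sign $\theta_j$ is independent of the earlier signs together with all observations before $T_j$. Given the signs and observations of the earlier blocks, the event

$$\mathcal A_j\cap\{\theta_j\hat y_{T_j}\le0\}$$

therefore has probability at least $P(\mathcal A_j)/2$. By the conditional Borel–Cantelli lemma, infinitely many of these events occur almost surely. For large $j$, each forces $|\hat y_{T_j}-y^*_{T_j}|\ge1/2$ by (12). Fubini's theorem supplies a fixed $\theta$ with the same property. ■

For Gaussian noise, take $n_j=1$, $G_{j,1}=0$, and $a_j=(\log(j+2))^{-1/4}$. Then $M_j=\tanh(a_jz_1/\sigma^2)$, where $z_1$ is the first observation of the block. The events $\mathcal A_j=\{a_jz_1\ge\sigma^2\}$ have probability at least $\exp(-O(\sqrt{\log j}))$, and $M_j>1/2$ on them. The preceding paragraph then proves the last note after Theorem 2.

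## VI. State-Space and Wiener Systems

We apply the positive results to two standard models. The first is

$$x_n=f(x_{n-1},u_n,w_n),\qquad y_n=h(x_n), \tag{15}$$

with a fixed initial state in a bounded separable metric space. Assume that $h$ is Lipschitz and that $f$ is measurable and uniformly continuous in $(x,u)$, uniformly in $w$. Assume also that any two trajectories driven by the same inputs and disturbances are within $\nu_k$ after $k$ steps.

The second is the Wiener system

$$y_n=h\Big(\sum_{i=0}^nb_iu_{n-i}+\sum_{i=0}^ng_iw_{n-i}\Big), \tag{16}$$

with $b,g\in\ell_1$, bounded real disturbances, and $h$ locally Lipschitz. For this system put $\nu_k=2^{-k}+\sum_{i\ge k}|g_i|$.

*Corollary 1:* Consider (15) or (16), with any bounded deterministic input and i.i.d. disturbances, and use the predictor (1).

- If $\nu_k=o(k^{-1/2})$ and the noise satisfies A3), then $E(\hat y_n-y_n^*)^2\to0$.
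- If $\nu_k=o(k^{-1})$ and the noise is Laplace, then also $\hat y_n-y_n^*\to0$ almost surely.

*Proof:* For (15), the output is bounded, and A2) holds with $C$ equal to the Lipschitz constant of $h$. Given $\eta$, choose $k$ with $C\nu_k\le\eta/2$. The $k$-step transition map is uniformly continuous in its inputs, uniformly in the starting state and the disturbances. This gives A1).

For (16), the argument of $h$ stays in a bounded interval, on which $h$ is Lipschitz. Splitting the two sums at a fixed lag gives A1) and A2). The stated rates imply (2) and (3), respectively, so Theorems 1 and 2 apply. ■

Both rate conditions hold for uniformly contractive systems of the form (15). The disturbance may be discrete, so the state need not have a transition density. For (16), the two conditions follow from $g_i=o(i^{-3/2})$ and $g_i=o(i^{-2})$, respectively.

## VII. Summary and Remarks

When all driving signals are measured, fading memory at any rate suffices for pointwise prediction without a model [9]. With an unmeasured disturbance, the rate decides the question. Under (2), the optimal predictor forgets its initial condition and tolerates small model errors, so it can be learned. When (2) fails, the system can act as an error-correcting code for its own disturbances. The optimal predictor can then depend decisively on an arbitrarily small term whose sign the earlier data do not reveal.

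The predictor (1) was chosen to make the proof transparent, and its sample sizes are far too large for practical use. We claim no rate of convergence. Rates under quantitative continuity assumptions, and efficient algorithms that attain them, remain to be found.

Our inputs do not depend on the measurements. A feedback law could wait for a rare stretch of noise and only then apply a particular input pattern, which would bias the averages in (1). Theorem 2 shows that such stretches can change the critical memory from $k^{-1/2}$ to $k^{-1}$. We do not know which threshold governs mean square prediction in closed loop.

## References

[1] H. Berbee, "Uniqueness of Gibbs measures and absorption probabilities," *Ann. Probab.*, vol. 17, pp. 1416–1431, 1989.

[2] N. Berger, C. Hoffman, and V. Sidoravicius, "Non-uniqueness for specifications in $\ell^{2+\epsilon}$," *Ergodic Theory Dynam. Syst.*, vol. 38, 2018.

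[3] D. Blackwell, "The entropy of functions of finite-state Markov chains," in *Trans. First Prague Conf. Information Theory*, 1957.

[4] R. Douc, E. Moulines, and Y. Ritov, "Forgetting of the initial condition for the filter in general state-space hidden Markov chain: A coupling approach," *Electron. J. Probab.*, vol. 14, 2009.

[5] R. G. Gallager, *Information Theory and Reliable Communication*. New York: Wiley, 1968.

[6] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "No-regret prediction in marginally stable systems," in *Proc. Conf. Learning Theory*, 2020.

[7] F. Hofbauer, "Examples for the nonuniqueness of the equilibrium state," *Trans. Amer. Math. Soc.*, vol. 228, 1977.

[8] A. Johansson, A. Öberg, and M. Pollicott, "Unique Bernoulli $g$-measures," *J. Eur. Math. Soc.*, vol. 14, 2012.

[9] S. R. Kulkarni and S. E. Posner, "Nonparametric output prediction for nonlinear fading memory systems," *IEEE Trans. Automat. Contr.*, vol. 44, pp. 29–37, 1999.

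[10] S. R. Kulkarni, S. E. Posner, and S. Sandilya, "Data-dependent $k_n$-NN and kernel estimators consistent for arbitrary processes," *IEEE Trans. Inform. Theory*, vol. 48, 2002.

[11] G. Morvai and B. Weiss, "Forward estimation for ergodic time series," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 41, 2005.

[12] G. Morvai, S. Yakowitz, and P. Algoet, "Weakly convergent nonparametric forecasting of stationary time series," *IEEE Trans. Inform. Theory*, vol. 43, 1997.

[13] P. Rebeschini and R. van Handel, "Phase transitions in nonlinear filtering," *Electron. J. Probab.*, vol. 20, 2015.

[14] B. Ya. Ryabko, "Prediction of random sequences and universal coding," *Probl. Inform. Transm.*, vol. 24, 1988.

[15] X. T. Tong and R. van Handel, "Conditional ergodicity in infinite dimension," *Ann. Probab.*, vol. 42, pp. 2243–2313, 2014.

[16] A. Tsiamis and G. J. Pappas, "Online learning of the Kalman filter with logarithmic regret," *IEEE Trans. Automat. Contr.*, vol. 68, 2023.

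[17] R. van Handel, "The stability of conditional Markov processes and Markov chains in random environments," *Ann. Probab.*, vol. 37, 2009.

[18] V. Vovk, "Competing with stationary prediction strategies," in *Proc. Conf. Learning Theory*, 2007.
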